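# The Minimax Regret of Uplift Bidding for Every Convex Campaign Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who bids for the causal effect of its ads observes total sales, but never the part that the ads caused. We determine what this costs for every campaign goal given by a convex preference over total uplift and total spend. In repeated first-price auctions with a hard budget, where the uplift and the highest competing bid are linear in a $d$-dimensional context, the minimax regret is $\tilde\Theta(\sqrt{dT}+H_T)$. Here $H_T$ is an explicit, dimension-free measure of the goal's *income effect*. It vanishes for surplus maximization, has order $T^{2/3}$ for a Return-on-Spend (RoS) constraint, and takes every exponent between $1/2$ and $2/3$ for soft RoS penalties. One algorithm attains the bound for all goals, with no overlap condition, Slater condition or density assumption.

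## 1. Introduction

Display advertising is now sold mainly through **First-Price Auctions (FPA)**. The value of an impression is its **uplift**: the sales that occur if the ad is shown, minus those that would occur anyway. Wen et al. (2025) showed that an unconstrained bidder can learn a linear uplift model while bidding, at regret of order $\sqrt T$. Hu et al. (2026) added a budget or an RoS constraint and gave $\tilde O(d\sqrt T)$ bounds for both, which suggests that global constraints leave the learning rate unchanged. Their RoS result assumes Gaussian price noise, a Slater condition and an overlap condition.

Budgets and RoS targets are two of many possible goals. An advertiser may also penalize a missed target gradually, or maximize uplift per dollar. *For which goals is it harmless that uplift is never observed, and what does it cost for the others?*

Ordinary bidding reveals the uplift of marginal impressions, which are sometimes won and sometimes lost. It need not reveal anything about impressions that are always won. Their uplift is an unknown lump sum, and measuring it requires **holdouts**, that is, giving up auctions on purpose. The lump sum matters when it changes how much the advertiser wants to spend. Economists call this an income effect. We show that its size determines the minimax regret.

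**Challenges.** Matching a lower bound for every goal rules out a fixed exploration schedule. A holdout costs the campaign's surplus, which is unknown and may be tiny, so the affordable number of holdouts is unknown too. Estimating the whole uplift model from holdouts would multiply their cost by a power of $d$. Finally, a general goal has no bounded optimal multiplier, so the usual primal-dual argument is unavailable.

**Our Contributions.**

- **A complete characterization:** For every goal we prove upper and lower bounds of order $\sqrt{dT}+H_T$, up to logarithms. The upper bound concerns the realized campaign. The lower bound holds even if only the expected outcome is judged.
- **Rates for standard goals:** Under a budget the rate is $\sqrt{dT}$. This closes the factor $\sqrt d$ left open for linear competing bids by Wen et al. (2025) and Hu et al. (2026). Under an RoS constraint it is $\sqrt{dT}+T^{2/3}$. Smooth concave utilities cost nothing extra, whereas the equally smooth goal of uplift per unit cost is as hard as RoS.
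- **A planner that prices holdouts:** We replace burn-in by a subsidy for holding out. Either a good subsidized plan exists, or a separating line exhibits a hard instance. The planner replans only $O(\log^2T)$ times.

### 1.1. Related Work

**Bidding with Causal Values:** Waisman et al. (2019) cast value estimation in auctions as causal inference. Wen et al. (2025) proved $\tilde O(\sqrt{dT})$ regret for i.i.d. competing bids, $\tilde O(d\sqrt T)$ for linear ones, and an $\Omega(\sqrt{dT})$ lower bound. They observed that a surplus maximizer needs no overlap. Wen et al. (2026) treat second-price auctions, and Lin et al. (2026) treat budgeted promotions. Our closest predecessor is Hu et al. (2026), whose doubly linear model we adopt.

**Online Learning with Constraints:** Square-root rates under RoS constraints are known when values are observed before bidding (Feng et al., 2023) or upon winning (Vijayan et al., 2025). Agrawal and Devanur (2014) obtain them for every Lipschitz concave objective of *observed* outcomes. Our results show that this uniformity over objectives fails for causal outcomes.

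**Costly Information:** The rate $T^{2/3}$ is familiar from partial monitoring (Bartók et al., 2014) and from constraints visible only through a revealing action (Agarwal et al., 2023). Simchi-Levi and Wang (2023) quantify the conflict between regret and treatment effect estimation. Describing a minimax rate by a two-point modulus goes back to Donoho and Liu (1991). To our knowledge, no earlier work determines the rate as a function of the goal.

## 2. Problem Formulation and Main Results

### 2.1. Notations

We write $z_+=\max\{z,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. We fix constants $B\ge4$, $\rho\in(0,1/2]$ and $L\ge2B/\rho$. In the general results, $O(\cdot)$ and $\Omega(\cdot)$ hide dependence on these three constants only. A tilde also hides powers of $\log T$. Throughout, $T\ge\max\{d,2\}$.

### 2.2. Problem Formulation

In round $t$ the bidder sees a context $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$. It then bids $b_t\in[0,1]$ or abstains, written $b_t=\bot$. We order $\bot$ below all bids. A bid wins if it is at least the highest competing bid $m_t\in[0,1]$.

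On a win, the bidder pays $c_t=b_t$ and observes the outcome $y_t=v_{t,1}$. Otherwise $c_t=0$ and it observes $y_t=v_{t,0}$. Both potential outcomes lie in $[0,B]$, and $m_t$ is revealed after every round. The realized uplift $r_t=y_t-v_{t,0}$ is not observed. An algorithm is *admissible* if $\sum_tc_t\le\rho T$ always holds.

**Assumption 2.1** (Stationarity and Unconfoundedness). The vectors $(x_t,v_{t,0},v_{t,1},m_t)$ are i.i.d., and $(v_{t,0},v_{t,1})$ is independent of $m_t$ given $x_t$.

**Assumption 2.2** (Doubly Linear Model). For some $\|\theta_\star\|_2\le B$ and $\|\phi_\star\|_2\le1$,
$$\mathbb E[v_{t,1}-v_{t,0}\mid x_t]=\theta_\star^\top x_t,\qquad m_t=\phi_\star^\top x_t+\xi_t,$$
where $\xi_t$ has mean zero and is independent of $x_t$.

A *market* is a distribution satisfying both assumptions. It is unknown to the bidder, and the noise may have atoms. We call $\beta=\mathbb Ev_{t,0}$ the *baseline*.

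### 2.3. Goals and Regret Definition

We describe a goal by its indifference curves. The value $G_u(s)$ is the uplift per round needed to reach satisfaction level $u$ when spending $s$ per round.

**Definition 2.3** (Goal). A goal is a family $(G_u)_{u\ge0}$ of convex, nondecreasing, $L$-Lipschitz functions on $[0,\rho]$, such that $G_0(0)=0$ and $G_u(s)$ is continuous and nondecreasing in $u$. We normalize it by $G_1\le B/4$ and $G_u=G_1+u-1$ for $u\ge1$.

The normalization fixes a scale: the levels of interest are indexed by $[0,1]$, and $B$ is taken large enough. A utility $U(v,s)$ of uplift and spend corresponds to the curves defined by $U(G_u(s),s)=u$.

A level $u$ is *attainable* if some randomized stationary policy has mean payment $s\le\rho$ and mean uplift at least $G_u(s)$. Let $u_\star$ be the supremum of the attainable levels, and let $G_\star=G_{u_\star}$. By continuity in $u$,
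$$\text{a stationary policy with mean payment } s\le\rho \text{ has mean uplift at most } G_\star(s).\tag{1}$$
Regret is the extra uplift needed to reach level $u_\star$. With $\bar c=\frac1T\sum_tc_t$, we define
$$R_T^{\rm real}=\mathbb E\Big[\Big(TG_\star(\bar c)-\sum_tr_t\Big)_+\Big],\qquad R_T^{\rm exp}=TG_\star(\mathbb E\bar c)-\mathbb E\sum_tr_t.$$
Jensen's inequality gives $R_T^{\rm exp}\le R_T^{\rm real}$.

For $G_u(s)=u+s$, $R_T^{\rm exp}$ is the usual surplus regret under a budget. For $G_u(s)=\max\{u,s\}$ and outcomes in $[0,1]$, it is the larger of the expected value regret and the expected RoS violation. These are the criteria of Hu et al. (2026).

### 2.4. Income Effects

Suppose that spending $s$ yields uplift $\delta+qs$. The advertiser knows the marginal return $q$, but must choose $s$ without knowing whether the lump sum $\delta$ equals $\delta_1$ or $\delta_2$.

**Definition 2.4** (Dilemma). A dilemma consists of a slope $q\ge0$, intercepts $\delta_1,\delta_2\ge0$ and levels $u_1,u_2$, such that each function
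$$\Delta_i(s)=G_{u_i}(s)-\delta_i-qs$$
is nonpositive somewhere on $[0,\rho]$. Its *loss* is $g=\min_s\max\{\Delta_1(s),\Delta_2(s)\}$.

Let $\omega(\delta,\epsilon)$ be the supremum of $g_+$ over dilemmas whose intercepts are at least $\delta$ and differ by at most $\epsilon$. Define
$$H_T=\sup_{\delta,\epsilon>0}\ \min\Big\{T\,\omega(\delta,\epsilon),\ \frac{\delta}{\epsilon^2}\Big\}.\tag{2}$$
The first term is the cost of leaving a dilemma unresolved. The second is the cost of resolving it with $\epsilon^{-2}$ holdouts, each forfeiting $\delta$.

**Lemma 2.5.** *A dilemma with loss $g>0$ satisfies $g\le|\delta_1-\delta_2|$ and $\min_i\delta_i<B/4$. Hence $H_T=O(T^{2/3})$. Restricting to levels $u_i\le1$ does not change $\omega$.*

### 2.5. Main Results

**Theorem 2.6** (Upper Bound). *For every goal, Algorithm 2 is admissible and satisfies, in every market,*
$$R_T^{\rm real}=O\big(\sqrt{dT}\log^3T+H_T\log^2T\big).$$

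**Theorem 2.7** (Lower Bound). *Let $d\ge2$ and $T\ge d^2$. For every goal and every admissible algorithm, there is a market in which*
$$R_T^{\rm exp}=\Omega\big(\sqrt{dT}+H_T/\log T\big).$$

Thus the minimax regret is $\tilde\Theta(\sqrt{dT}+H_T)$ under either criterion. The proof of the upper bound also allows $\rho\in(1/2,1]$, and $\rho=1$ removes the budget.

**Corollary 2.8.** *Take $B\ge6$. For the following goals, specified on levels $u\le1$, the order of $H_T$ is as shown.*

| | Goal | $H_T$ |
|---|---|---|
| (a) | Uplift minus a convex cost: $G_u(s)=u+G_0(s)$ | $0$ |
| (b) | Concave $U$ with $\partial_vU\ge1$ and $\partial_vU$ Lipschitz in $v$ | $O(\sqrt T)$ |
| (c) | Soft RoS: $U=v-(s-v)_+^{\alpha}$, for fixed $1<\alpha\le2$ | $\Theta(T^{2/(2+\alpha)})$ |
| (d) | RoS constraint: $G_u(s)=\max\{u,s\}$ | $\Theta(T^{2/3})$ |
| (e) | Uplift per unit cost, with overhead: $U=v/(1+s)$ | $\Theta(T^{2/3})$ |

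The markets in Theorem 2.7 have noiseless prices. For the realized RoS criterion, the difficulty persists in a very regular market.

**Proposition 2.9.** *Consider goal (d) with $\rho=1/2$, a single context, and $m_t$ uniform on $[0,1/2]$. For large $T$, every admissible algorithm has $R_T^{\rm real}=\Omega(T^{2/3})$ for some mean uplift in $[1/4,1/2]$.*

These markets have a bounded density and a constant Slater margin. They do not have the Gaussian noise of Hu et al. (2026). Gaussian noise of fixed variance makes every bid lose with probability bounded away from zero, which supplies baseline samples for free. Our lower bounds do not apply to that case.

## 3. Estimating Competing Bids and Uplift at a Given Shadow Price

We first build a learner that maximizes uplift minus $p_t$ times payment, for shadow prices $p_t\in[0,L]$ supplied from outside. Let $F_t$ be the CDF of $m_t$ given $x_t$, and let $\tau_t=\theta_\star^\top x_t$. Set
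$$J_t(b,v)=F_t(b)(v-p_tb),\qquad J_t(\bot,v)=0,\qquad \Pi(p)=\mathbb E\Big[\sup_{b\in[0,1]}F_t(b)(\tau_t-pb)_+\Big].$$
The function $\Pi$ is convex and continuous, and $0\le\Pi\le B-\beta$.

**Competing bids.** Define
$$\Sigma_t=I+\sum_{i<t}x_ix_i^\top,\qquad\hat\phi_t=\Sigma_t^{-1}\sum_{i<t}m_ix_i,\qquad a_t=\big(1+\sqrt{\log T}\big)\|x_t\|_{\Sigma_t^{-1}}.$$
Let $S_t$ contain the $\lceil(t-1)/2\rceil$ earlier rounds with the smallest $a_i$, with ties broken by index. For $i\in S_t$, form the proxy
$$\hat m_{t,i}=\mathrm{clip}_{[0,1]}\big(\hat\phi_t^\top x_t+m_i-\hat\phi_i^\top x_i+a_t+a_i\big),$$
and let $\hat F_t$ be the empirical CDF of the proxies. Let $\hat b_t(v)$ maximize $\hat F_t(b)(v-p_tb)$ over the proxies and $\bot$, where $\bot$ scores zero. This construction needs no spectral sample splitting.

**Lemma 3.1** (Bid Shading). *The map $\hat b_t$ is nondecreasing. With probability $1-O(1/T)$, there are numbers $\eta_t\ge0$ with $\sum_t\eta_t=O(\sqrt{dT}\log T)$ such that*
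$$J_t(\hat b_t(v),v)\ge\sup_bJ_t(b,v)-\eta_t\qquad\text{for all } t,\ p_t\in[0,L],\ |v|\le5B.$$

**Uplift.** We toss a coin between two bids and learn only when the coin decides the auction, so no propensity has to be estimated. The labels are action-centered as in Greenewald et al. (2017). The heavy-tailed distance between the two values adapts inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

---
**Algorithm 1** One Bidding Round at Price $p_t$

1. Let $\hat\tau_t$ be the Vovk–Azoury–Warmuth prediction at $x_t$ from the stored examples (Lemma E.1), clipped to $[-2B,2B]$.
2. Draw $U_t$ uniformly from $(0,1]$ and $Z_t$ uniformly from $\{\pm1\}$. Set $w_t=\min\{3B,w_0/U_t\}$, where $w_0=\sqrt{d/T}$.
3. Play $\hat b_t(\hat\tau_t+Z_tw_t)$, and observe $y_t$ and $m_t$.
4. If $\hat b_t(\hat\tau_t-w_t)<m_t\le\hat b_t(\hat\tau_t+w_t)$, store the example $(x_t,2Z_ty_t)$.
---

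We call the rounds on which Algorithm 1 runs *bidding rounds*.

**Lemma 3.2** (Priced Regret). *Suppose that $p_t$, and whether $t$ is a bidding round, are decided before $x_t$ is seen. There is $K=O(\sqrt{dT}\log T)$, with $K\ge L\sqrt T$, such that the following holds with probability $1-O(1/T)$. If $\mathcal T$ is the set of bidding rounds in any time interval, then*
$$\sum_{t\in\mathcal T}(y_t-p_tc_t)\ge\sum_{t\in\mathcal T}\big(\beta+\Pi(p_t)\big)-K,\tag{3}$$
$$\sum_{t\in\mathcal T}(y_t-pc_t)\le|\mathcal T|\big(\beta+\Pi(p)\big)+K\qquad\text{for all }p\in[0,L].\tag{4}$$

The proofs are in Appendix B. The next section uses the learner only through (3) and (4).

## 4. The Subsidized-Holdout Framework

Define the *frontier*
$$f(s)=\min_{0\le p\le L}\{\Pi(p)+ps\}.$$
It is concave, nondecreasing and $L$-Lipschitz, and $0\le f\le B-\beta$. It bounds the mean uplift of every stationary policy with mean payment $s$.

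Bidding reveals information about $\beta+f$, and holdouts reveal $\beta$. The planner therefore maintains a concave upper bound $\hat f$ on $\beta+f$ and a confidence interval $\mathcal I$ for $\beta$. Call a pair $(\beta',u)$ *plausible* if $\beta'\in\mathcal I$ and $G_u\le\hat f-\beta'$ somewhere on $[0,\rho]$.

A *plan* $(h,s)\in[0,1]\times[0,\rho]$ holds out a fraction $h$ of the rounds and aims to spend $s$ per round on the others. Put $\bar H=H_T+1$.

**Lemma 4.1** (Existence of a Plan). *Let $\hat f$ be concave and continuous, and let $\mathcal I$ be a closed interval of length $\epsilon>0$. There is a plan such that every plausible pair satisfies*
$$G_u\big((1-h)s\big)\le(1-h)\big(\hat f(s)-\beta'\big)+\lambda,\qquad\text{where }\lambda=\frac{\bar H}{T}+h\big(\epsilon+\bar H\epsilon^2\big).\tag{5}$$

In words, one plan is nearly optimal for all plausible baselines once each holdout is credited with the subsidy $\epsilon+\bar H\epsilon^2$. If no plan worked, a separating line would pass above the subsidized holdout. That line would give a dilemma with both a large loss and a large intercept, contradicting (2).

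The algorithm executes a plan by gradient pacing (Balseiro and Gur, 2019). If the results fall short of $\hat f$, it adds a cutting plane, in the manner of Kelley (1960). After $k\ge1$ bidding rounds of the current phase, with sums taken over those rounds, define
$$W=\frac1k\Big[\sum y_t-L\Big(\sum c_t-ks\Big)_+\Big],\qquad\bar p=\frac1k\sum p_t,\qquad\ell(z)=W+\frac{2K}k+\bar p\,(z-s).$$

---
**Algorithm 2** Bidding with Subsidized Holdouts

Initialize $\hat f\equiv B$ and $\mathcal I=[0,B]$. Repeat the following phase until round $T$.

1. **Plan.** Choose $(h,s)$ and $\lambda$ by Lemma 4.1. Set $p\leftarrow0$.
2. **Execute.** In each round, before seeing the context, decide with probability $h$ to hold out by playing $\bot$. Otherwise run Algorithm 1 at price $p$, then set $p\leftarrow\mathrm{clip}_{[0,L]}\big(p+L(c_t-s)/\sqrt T\big)$.
3. **Update the baseline.** If a holdout brings the total number $n$ of holdouts to a power of two, reset $\mathcal I$ to their mean outcome $\pm B\sqrt{(\log T)/n}$ and end the phase.
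4. **Cut.** If $\hat f(s)-W>14K/k+\lambda/(1-h)$ after a bidding round, set $\hat f\leftarrow\min\{\hat f,\ell\}$ and end the phase.

Once less than one unit of budget remains, abstain permanently.

---

We analyze the run without the final stopping rule and account for that rule afterwards. Let $\mathcal E$ be the event that (3) and (4) hold and that $\beta\in\mathcal I$ at all times.

**Lemma 4.2** (One Phase). *On $\mathcal E$, after every bidding round of a phase,*
$$\ell\ge\beta+f\ \text{ on }[0,\rho],\qquad\ell(s)\le\beta+f(s)+\frac{3K}k,\qquad\sum c_t\le k\rho+\frac{6K}L.$$

**Lemma 4.3** (Few Phases). *On $\mathcal E$ there are $O(\log^2T)$ phases.*

Learning all of $f$ could take polynomially many cuts. Lemma 4.3 holds because every cut is made near one fixed line, which separates the frontier from the optimal indifference curve. Each phase loses $O(K)$ beyond its allowance, and the subsidies sum to $O(K+H_T\log^2T)$. This yields Theorem 2.6. The full proofs are in Appendix C.

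## 5. Lower Bounds for Every Goal

We turn each dilemma into two markets with two kinds of impressions. The markets differ only in the baseline of the *core* impressions, which the bidder sees only by losing them. The other, *marginal* impressions should be bought in one market and declined in the other.

**Lemma 5.1.** *Take a dilemma with levels at most $1$, loss $g\ge1/T$, and intercepts that are at least $\delta$ and differ by at most $\epsilon$. For $d\ge2$ there are two markets such that every admissible algorithm has, in one of them,*
$$R_T^{\rm exp}=\Omega\big(\min\{\delta/\epsilon^2,\ Tg/\log T\}\big).$$

**Lemma 5.2.** *If $T\ge d^2$, then for every goal and every admissible algorithm, some market has $R_T^{\rm exp}\ge\sqrt{dT}/32$.*

Lemma 5.2 extends the lower bound of Wen et al. (2025) to all goals. Theorem 2.7 follows from the two lemmas and Lemma 2.5, because dilemmas with $g<1/T$ contribute at most $1$ to $H_T$. The proofs are in Appendix D.

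## Conclusion and Perspective

The regret of uplift bidding is the sum of two costs. Learning which impressions to buy costs $\sqrt{dT}$ for every goal. Learning how much to spend costs $H_T$, which is set by the goal's income effect and does not depend on the dimension. Our analysis uses a stationary baseline and a single outcome measure. Drifting baselines, goals over several outcomes, and the exact logarithmic factors remain open.

## A. Proof Details of Section 2

### A.1. Proof of Lemma 2.5

Let $u_1\le u_2$. Then $\Delta_1\le\Delta_2+\delta_2-\delta_1$. Evaluating at a point where $\Delta_2\le0$ gives
$$0<g\le\delta_2-\delta_1.\tag{6}$$
If $u_1\ge1$, the two functions $\Delta_i$ differ by a constant and share a minimizer, so $g\le0$. Hence $u_1<1$.

If $u_2>1$, replace $(u_2,\delta_2)$ by $(1,\delta_2-u_2+1)$. This leaves $\Delta_2$ unchanged, and the argument for (6) shows that the new intercept still exceeds $\delta_1$. The smaller intercept is unchanged and the difference shrinks, so levels at most $1$ suffice.

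For such levels, $0<g\le\max_i\Delta_i(0)\le B/4-\delta_1$. Therefore $H_T\le\sup_\epsilon\min\{T\epsilon,B/(4\epsilon^2)\}=O(T^{2/3})$. ∎

### A.2. Proof of Corollary 2.8

By (2) and Lemma 2.5, a bound $\omega=O(\epsilon^\alpha)$ gives $H_T=O(T^{2/(2+\alpha)})$. Dilemmas with loss $\Omega(\epsilon^\alpha)$, intercepts $\Omega(1)$ and intercept difference $O(\epsilon)$, for all small $\epsilon$, give the matching lower bound.

**(a)** The functions $\Delta_1$ and $\Delta_2$ share a minimizer, so $\omega=0$.

**(b), and the upper bound in (c).** Let $U$ be concave on $\mathbb R\times[0,\rho]$, with $\partial_vU\ge1$ and $\partial_vU$ Hölder of order $\alpha-1$ in $v$. We use the envelope argument of Benveniste and Scheinkman (1979). Given a dilemma, set
$$A(\delta,s)=U(\delta+qs,s),\qquad A^*(\delta)=\max_sA(\delta,s).$$
Then $A^*$ is concave and $u_i\le A^*(\delta_i)$. Let $s_1$ maximize $A(\delta_1,\cdot)$. Since $A(\cdot,s_1)\le A^*$ with equality at $\delta_1$, every supergradient of $A^*$ at $\delta_1$ equals $\partial_\delta A(\delta_1,s_1)$. It follows that
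$$A^*(\delta_2)-A(\delta_2,s_1)=O(|\delta_1-\delta_2|^\alpha).$$
As $\partial_vU\ge1$, we get $\Delta_1(s_1)\le0$ and $\Delta_2(s_1)\le O(|\delta_1-\delta_2|^\alpha)$.

**The lower bound in (c).** Choose $q$ with $q/(1-q)=\alpha\epsilon^{\alpha-1}$. Take $\delta_1=\rho/4$, $\delta_2=\delta_1+2\epsilon$ and $u_i=A^*(\delta_i)$. With $z_i=(1-q)s-\delta_i$,
$$A(\delta_i,s)=\frac{\delta_i}{1-q}+\alpha\epsilon^{\alpha-1}z_i-(z_i)_+^\alpha.$$
The maximum is at $z_i=\epsilon$, which is feasible for small $\epsilon$. Every $s$ has $z_1\ge2\epsilon$ or $z_2\le0$. The corresponding utility is then below its maximum by at least $(2^\alpha-\alpha-1)\epsilon^\alpha$ or $(\alpha-1)\epsilon^\alpha$, respectively. Since $\partial_vU\le3$ for $v\ge0$, the loss is $\Omega(\epsilon^\alpha)$.

**(d)** Take $q=1/2$, $\delta_1=\rho/4$, $\delta_2=\delta_1+\epsilon$ and $u_i=2\delta_i$. Then $\Delta_i(s)=|s-2\delta_i|/2$, so $g=\epsilon/2$.

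**(e)** Here $G_u(s)=u(1+s)$. Take $q=1/2$, $u_1=\delta_1=1/2+\epsilon$, $u_2=1/2-\epsilon$ and $\delta_2=u_2-\epsilon\rho$. Then $\Delta_1(s)=\epsilon s$ and $\Delta_2(s)=\epsilon(\rho-s)$, so $g=\epsilon\rho/2$.

Lemma 2.5 supplies the upper bounds in (d) and (e). ∎

## B. Proof Details of Section 3

### B.1. Proof of Lemma 3.1

Adding the optimality inequalities for two values $v<v'$ gives $\hat F_t(\hat b_t(v))\le\hat F_t(\hat b_t(v'))$, where $\hat F_t(\bot)=0$. Since $\hat F_t$ is strictly increasing along the distinct candidates, $\hat b_t$ is nondecreasing.

Condition on all contexts. This fixes every $a_t$ and $S_t$. The noises remain i.i.d. and lie in an interval of length one. We have
$$(\hat\phi_t-\phi_\star)^\top x_t=\sum_{i<t}(x_t^\top\Sigma_t^{-1}x_i)\,\xi_i-x_t^\top\Sigma_t^{-1}\phi_\star.$$
The Euclidean norm of the coefficients and the absolute value of the last term are both at most $\|x_t\|_{\Sigma_t^{-1}}$. By Hoeffding's inequality, $|(\hat\phi_t-\phi_\star)^\top x_t|\le a_t$ for all $t$, except with probability $2/T$.

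Let $m_{t,i}=\phi_\star^\top x_t+\xi_i$, which lies in $[0,1]$ almost surely. On the event just described,
$$m_{t,i}\le\hat m_{t,i}\le m_{t,i}+\kappa_t,\qquad\kappa_t=2a_t+2\max_{i\in S_t}a_i.$$
By Lemma E.1(ii), the empirical CDF of $(m_{t,i})_{i\in S_t}$ is uniformly within $\nu_t=\sqrt{(\log T)/|S_t|}$ of $F_t$ for all $t\ge2$, except with probability $2/T$. Hence, for $b\in[0,1]$,
$$\hat F_t(b)\le F_t(b)+\nu_t,\qquad\hat F_t(\min\{1,b+\kappa_t\})\ge F_t(b)-\nu_t.$$

The action $\hat b_t(v)$ maximizes the empirical score over all of $[0,1]\cup\{\bot\}$. Unless it is $\bot$, it satisfies $0\le v-p_t\hat b_t(v)\le5B$. By the first inequality, its true score is at least its empirical score minus $5B\nu_t$. By the second, that empirical score is at least $J_t(b,v)-5B\nu_t-L\kappa_t$ for every $b$ with $v\ge p_tb$. All other bids score at most zero. We may therefore take $\eta_t=10B\nu_t+L\kappa_t$ for $t\ge2$, and $\eta_1=5B$.

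Lemma E.1(iii) gives $\sum_ta_t^2=O(d\log^2T)$. At least half of the earlier widths are no smaller than $\max_{i\in S_t}a_i$, so this maximum is $O(\sqrt{d/t}\log T)$. Summing over $t$, and using Cauchy–Schwarz for $\sum_ta_t$, completes the proof. ∎

### B.2. Proof of Lemma 3.2

All sums are over bidding rounds. Define
$$\mathrm{gap}_t=\sup_bJ_t(b,\tau_t)-J_t(b_t,\tau_t)\ge0,\qquad e_t=|\hat\tau_t-\tau_t|\le3B.$$
Let $\pi_t(v)$ be the probability that $\hat b_t(v)$ wins, given $x_t$ and the past. It is nondecreasing in $v$. Put $Q_t(w)=\pi_t(\hat\tau_t+w)-\pi_t(\hat\tau_t-w)$.

**Step 1: One round.** Let $v=\hat\tau_t+Z_tw_t$. Applying Lemma 3.1 at $\tau_t$ and then at $v$ gives
$$\begin{aligned}\sup_bJ_t(b,\tau_t)&\le J_t(\hat b_t(\tau_t),v)+\pi_t(\tau_t)(\tau_t-v)+\eta_t\\&\le J_t(b_t,\tau_t)+\big(\pi_t(\tau_t)-\pi_t(v)\big)(\tau_t-v)+2\eta_t.\end{aligned}$$
The product in the last line is at most $2w_t$ if $w_t\ge e_t$, and at most $2e_tQ_t(e_t)$ otherwise.

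Let $D_t$ indicate that an example is stored, and let $\bar D_t$ be its mean given $x_t$ and the past. If $e_t\ge w_0$, then $\mathbb P(w_t\ge e_t)=w_0/e_t$, so $\bar D_t\ge Q_t(e_t)w_0/e_t$. In all cases,
$$\mathrm{gap}_t\le2\eta_t+2w_t+2w_0+2e_t^2\bar D_t/w_0.\tag{7}$$

**Step 2: Regression.** Condition on the past and on $(x_t,w_t,m_t)$. If $D_t=1$, the label $z_t=2Z_ty_t$ equals $2v_{t,1}$ or $-2v_{t,0}$ with equal probability. By unconfoundedness its mean is $\tau_t$, and it lies in $[-2B,2B]$. Clipping predictions to this range cannot increase the squared loss, so Lemma E.1(i) gives
$$\sum D_te_t^2\le O(d\log T)+2\sum D_t(\hat\tau_t-\tau_t)(z_t-\tau_t).$$
By Hoeffding's lemma and Markov's inequality for the resulting exponential supermartingale, the last term is at most $\frac12\sum D_te_t^2+16B^2\log T$, except with probability $1/T$. Thus $\sum D_te_t^2=O(d\log T)$. Lemma E.1(v) then gives $\sum\bar D_te_t^2=O(d\log T)$.

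We also have $\mathbb Ew_t=w_0(1+\log(3B/w_0))$. Hoeffding's inequality gives $\sum w_t=O(\sqrt{dT}\log T)$ with probability at least $1-1/T$. Summing (7), we obtain $\sum\mathrm{gap}_t=O(\sqrt{dT}\log T)$.

**Step 3: Intervals.** Condition on the information available just before $x_t$ is seen. Then $y_t-p_tc_t+\mathrm{gap}_t$ has mean $\beta+\Pi(p_t)$. For every $p$, the variable $y_t-pc_t$ has mean at most $\beta+\Pi(p)$. Apply the Azuma–Hoeffding inequality, on each of the at most $T^2$ intervals, to the three bounded sequences $y_t-p_tc_t+\mathrm{gap}_t$, $y_t$ and $c_t$. The gaps are nonnegative, so their sum over an interval is at most their total. This proves (3) and (4). ∎

## C. Proof Details of Section 4

### C.1. Proof of Lemma 4.1

If no pair is plausible, any plan works. Otherwise let $\beta^-=\min\mathcal I$ and $\sigma=\epsilon+\bar H\epsilon^2$, and define on $[0,\rho]$
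$$\Psi(z)=\sup_{(\beta',u)\text{ plausible}}\{G_u(z)+\beta'\},\qquad\tilde f(z)=\max_{(h,s):\,(1-h)s=z}\big\{(1-h)\hat f(s)+h(\beta^-+\sigma)\big\}.$$
The function $\Psi$ is finite, convex and nondecreasing. The function $\tilde f$ is concave, since it is the upper boundary of the convex hull of the graph of $\hat f$ and the point $(0,\beta^-+\sigma)$.

Suppose that $\Psi(z)\le\tilde f(z)+\bar H/T$ for some $z$. Then the plan attaining $\tilde f(z)$ satisfies (5), because $\beta^-\le\beta'$.

Suppose instead that no such $z$ exists. By Lemma E.1(vi), there is an affine function $\ell_0$ with
$$\tilde f\le\ell_0\le\Psi-\bar H/T.$$
We may assume that its slope $q$ is nonnegative. Otherwise we replace it by the constant $\ell_0(0)$, which preserves both inequalities because $\Psi$ is nondecreasing.

Fix $g_0$ strictly between $H_T/T$ and $\bar H/T$. For each plausible pair, $G_u+\beta'\le\hat f\le\ell_0$ at some point. Hence $\{G_u+\beta'\le\ell_0+g_0\}$ is a nonempty compact interval. These intervals have no common point, since $\Psi>\ell_0+g_0$. By Helly's theorem on the line, two of them are disjoint.

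The corresponding pairs $(\beta_i,u_i)$ define a dilemma with slope $q$, intercepts $\delta_i=\ell_0(0)-\beta_i$, and loss greater than $g_0$. The intercepts differ by at most $\epsilon$ and are at least $\sigma-\epsilon=\bar H\epsilon^2$. By (2), $H_T\ge\min\{Tg_0,\bar H\}>H_T$, a contradiction. ∎

### C.2. Proof of Lemma 4.2

Lemma E.1(iv) gives $\sum p_t(c_t-s)\ge L(\sum c_t-ks)_+-K$. Combining this with (3) and the convexity of $\Pi$, we get
$$kW\ge\sum\big(y_t-p_t(c_t-s)\big)-K\ge k\big(\beta+\Pi(\bar p)+\bar ps\big)-2K.$$
Thus $\ell(z)\ge\beta+\Pi(\bar p)+\bar pz\ge\beta+f(z)$, which is the first claim.

Next, apply (4) at the price $p$ that attains $f(s)$:
$$kW\le\sum\big(y_t-p(c_t-s)\big)\le k\big(\beta+f(s)\big)+K.$$
This is the second claim.

For the third, suppose that $X=\sum c_t-k\rho>0$. The first claim at $z=s$, together with $f(s)\ge f(\rho)-L(\rho-s)$, gives
$$\sum y_t-LX\ge k\big(\beta+f(\rho)\big)-2K.$$
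Let $p$ attain $f(\rho)$. Then $p\rho\le f(\rho)\le B$, so $p\le L/2$. By (4),
$$\sum y_t-pX\le k\big(\beta+f(\rho)\big)+K.$$
Subtracting yields $LX/2\le3K$. ∎

### C.3. Proof of Lemma 4.3

Let $\bar u$ be the largest level for which $G_{\bar u}\le f$ somewhere, and write $G=G_{\bar u}$. This level exists by continuity, because $G_0(0)\le f(0)$ and $G_u(0)\to\infty$. We have $G\ge G_\star$, and maximality gives $G\ge f$. Fix an affine function $\ell_\star$ with $f\le\ell_\star\le G$. Then $\psi=\ell_\star-f$ is convex and nonnegative, and $\ell_\star(0)\ge0$.

On $\mathcal E$, Lemma 4.2 shows that $\hat f\ge\beta+f$ throughout. Hence $(\beta,\bar u)$ is always plausible, and every plan satisfies
$$G\big((1-h)s\big)\le(1-h)\big(\hat f(s)-\beta\big)+\lambda.\tag{8}$$
Only $O(\log T)$ phases end with a baseline update, so it suffices to count cuts.

**Step 1: One cut.** For a phase that ends with a cut, let $\gamma=\hat f(s)-\beta-f(s)$, evaluated before the cut. The cutting rule and the bound $\beta+f(s)\le W+2K/k$ give
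$$\gamma>\frac{12K}k+\frac{\lambda}{1-h}.$$
In particular $1/T<\gamma\le B$. By Lemma 4.2, the function $\chi=\ell-\beta-f$ is nonnegative and satisfies $\chi(s)\le\gamma/4$. It is also $L$-Lipschitz.

Since $G((1-h)s)\ge\ell_\star((1-h)s)\ge(1-h)\ell_\star(s)$, inequality (8) gives
$$\psi(s)\le\gamma+\frac\lambda{1-h}\le2\gamma.$$

**Step 2: Cuts of one scale are separated.** Fix $\Gamma\ge1/T$ and consider the cuts with $\gamma\in(\Gamma,2\Gamma]$. Their spend targets lie in the interval $\mathcal J=\{z\in[0,\rho]:\psi(z)\le4\Gamma\}$. Let $s$ and $\chi$ belong to one such cut, and let $s'$ be the target of a later one. Since $\hat f\le\ell$ after the first of these cuts, $\chi(s')>\Gamma$. Therefore
$$\chi(s')-\chi(s)>\Gamma/2.\tag{9}$$

Let $D$ be the distance from $s$ to the nearer endpoint of $\mathcal J$, and suppose that $D>0$. The function $\chi-\psi$ is affine. It is at least $-4\Gamma$ on $\mathcal J$ and at most $\Gamma/2$ at $s$, so its slope has magnitude at most $9\Gamma/(2D)$. Convexity gives $\psi(s')-\psi(s)\le4\Gamma|s'-s|/D$. Comparing these bounds with (9), and using the Lipschitz property of $\chi$, we obtain
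$$|s'-s|>\max\Big\{\frac D{17},\ \frac\Gamma{2L}\Big\}.$$
This also holds when $D=0$.

**Step 3: Counting.** The separation allows only $O(1)$ targets with $D\le\Gamma/L$, and $O(1)$ targets in each dyadic range of larger $D$. Each scale $\Gamma$ therefore has $O(\log T)$ cuts. There are $O(\log T)$ dyadic scales. ∎

### C.4. Proof of Theorem 2.6

The stopping rule ensures admissibility. Holdouts are chosen before the context is seen, so their outcomes are i.i.d. with mean $\beta$. Hoeffding's inequality and Lemma 3.2 give $\mathbb P(\mathcal E^c)=O(1/T)$. This event contributes $O(1)$ to the regret.

Work on $\mathcal E$, first without the stopping rule, and let $N=O(\log^2T)$ bound the number of phases. Extend $G$ beyond $\rho$ with slope $L$. Let $\mathcal B$ be the set of bidding rounds. Write $h_t,s_t,\lambda_t$ for the values in force at round $t$, and $\hat v_t$ for the corresponding value of $\hat f(s)-\beta$. The sums
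$$M_1=\sum_{t\in\mathcal B}(v_{t,0}-\beta),\qquad M_2=\sum_{t\in\mathcal B}s_t-\sum_t(1-h_t)s_t,\qquad M_3=\sum_{t\in\mathcal B}\hat v_t-\sum_t(1-h_t)\hat v_t$$
are martingales with bounded increments, so $\mathbb E|M_j|=O(\sqrt T)$. Put $Y=(\sum_tc_t-\sum_{t\in\mathcal B}s_t)_+$.

**Required uplift.** The function $G$ is nondecreasing, $L$-Lipschitz and convex. Jensen's inequality and (8) give
$$\begin{aligned}TG(\bar c)&\le\sum_tG\big((1-h_t)s_t\big)+LY+L|M_2|\\&\le\sum_{t\in\mathcal B}\hat v_t+\sum_t\lambda_t+LY+L|M_2|+|M_3|.\end{aligned}$$

**Delivered uplift.** One bidding round increases $k(\hat f(s)-W)$ by at most $B+L$. At the end of each phase that contains a bidding round, the cutting rule therefore ensures
$$k\big(\hat f(s)-W\big)\le14K+B+L+\frac{k\lambda}{1-h}.$$
Sum this over phases and use the subadditivity of $(\cdot)_+$:
$$\sum_tr_t-LY\ge\sum_{t\in\mathcal B}\Big(\hat v_t-\frac{\lambda_t}{1-h_t}\Big)-O(NK)-|M_1|.$$
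Combining the two estimates gives
$$TG(\bar c)-\sum_tr_t\le\sum_t\lambda_t+\sum_{t\in\mathcal B}\frac{\lambda_t}{1-h_t}+O(NK)+|M_1|+L|M_2|+|M_3|.\tag{10}$$

**Budget.** By Lemma 4.2, the total payment through round $t$ is at most $\rho t+6NK/L$. The stopping rule thus affects only the last $O(NK)$ rounds. It cannot increase spend, and it changes the uplift by at most $B$ per round. So the right side of (10) also bounds the shortfall of the actual run, after enlarging the constant.

**Subsidies.** All terms on the right of (10) are nonnegative, so we may drop the restriction to $\mathcal E$ when taking expectations. The second term has mean at most that of the first. At the $j$-th holdout, the current interval has squared length at most $\epsilon_j^2=8B^2(\log T)/j$. Hence
$$\mathbb E\sum_t\lambda_t\le\bar H+\sum_{j\le T}\big(\epsilon_j+\bar H\epsilon_j^2\big)=O\big(\sqrt{T\log T}+\bar H\log^2T\big).$$
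Since $G_\star\le G$ and $NK=O(\sqrt{dT}\log^3T)$, the theorem follows. ∎

## D. Proof Details of Section 5

We use the standard methods of Le Cam and Assouad.

### D.1. Proof of Lemma 5.1

**Step 1: A steep point.** The closed intervals $\{\Delta_1\le0\}$ and $\{\Delta_2\le0\}$ are disjoint. Relabel them so that the first lies on the left, and let $a<a'$ be their facing endpoints. Then:

- $\Delta_1(a)=0$ and $\Delta_1>0$ on $(a,\rho]$, which forces $q\le L$;
- $\Delta_2$ decreases on $[a,a']$, from a value of at least $g$ to zero.

Let $\mu(s)$ be minus the left derivative of $\Delta_2$, so that $0\le\mu\le q$ on $(a,a']$. Put $\eta=g/(C\log T)$ for a large constant $C$. We claim that some $l\in(0,a'-a]$ satisfies
$$0\le\Delta_2(a+l)\le g,\qquad l\,\mu(a+l)\ge\eta.\tag{11}$$
Otherwise, integrating $\mu$ over the part of $[a,a']$ where $\Delta_2\le g$ would give
$$g\le\int_0^1\min\{L,\eta/l\}\,dl=\eta\big(1+\log(L/\eta)\big).$$
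This is false for large $C$, because $g\ge1/T$.

**Step 2: The markets.** Define
$$w=ql-\eta/2,\qquad V_1=\delta_1+qa,\qquad V_2=\delta_2+qa+\Delta_2(a+l)+\eta/2.$$
All three are nonnegative, and
$$V_1=G_{u_1}(a),\qquad V_2+w=G_{u_2}(a+l).$$
Hence all three are at most $B/4$. Since $\eta\le g\le\epsilon$ by Lemma 2.5, we also have $|V_1-V_2|\le3\epsilon$.

The context is one of the basis vectors $\mathbf e_1$ (core) and $\mathbf e_2$ (marginal), with equal probability. In market $i$, set
$$\xi_t=0,\qquad\phi_\star=2a\,\mathbf e_1+2l\,\mathbf e_2,\qquad\theta_\star=2V_i\,\mathbf e_1+2w\,\mathbf e_2.$$
Let $v_{t,1}=3B/4$, and let $v_{t,0}/B$ be Bernoulli with mean $3/4-\tau_t/B\in[1/4,3/4]$. Both markets satisfy our assumptions, since $a+l\le\rho\le1/2$. Winning all core impressions attains $u_1$ in market 1. Winning all impressions attains $u_2$ in market 2.

**Step 3: Regret.** In each round, consider the probability, given the observed past, that the algorithm would lose a core impression. Let $\Lambda$ be its time average. Let $X$ be the corresponding average probability of winning a marginal impression. Both are functions of the observed history with values in $[0,1]$.

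In market $i$, write $h_i=\mathbb E_i\Lambda$ and $\zeta_i=\mathbb E_iX$. The mean uplift per round is $(1-h_i)V_i+\zeta_iw$. The mean payment is at least $\bar s_i=(1-h_i)a+\zeta_il$.

In market 1, we claim that
$$G_\star(\bar s_1)\ge(1-h_1)V_1+\zeta_1ql.$$
If $\bar s_1\ge a$, this follows from $G_\star(\bar s_1)\ge G_{u_1}(\bar s_1)\ge\delta_1+q\bar s_1$. If $\bar s_1<a$, apply (1) to the policy that buys a fraction $\bar s_1/a$ of the core impressions. This gives $G_\star(\bar s_1)\ge V_1\bar s_1/a$, and the claim follows from $V_1/a\ge q$. Therefore
$$R_T^{\rm exp}\ge T\eta\zeta_1/2\qquad\text{in market 1.}\tag{12}$$

In market 2, $G_\star$ lies above the tangent to $G_{u_2}$ at $a+l$ with slope $p=q-\mu(a+l)\ge0$. Hence
$$\begin{aligned}R_T^{\rm exp}/T&\ge V_2+w+p(\bar s_2-a-l)-(1-h_2)V_2-\zeta_2w\\&=h_2(V_2-pa)+(1-\zeta_2)(w-pl)\\&\ge h_2\delta+(1-\zeta_2)\eta/2,\end{aligned}\tag{13}$$
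where the last step uses (11).

**Step 4: Information.** The observation laws differ only on lost core impressions, whose expected number in market 2 is $Th_2/2$. The two Bernoulli means differ by at most $6\epsilon/B\le3\epsilon/2$. The chain rule and Lemma E.1(vii) give
$$\mathrm{KL}(\mathbb P_2\|\mathbb P_1)\le6\epsilon^2Th_2.$$
If $Th_2\ge1/(12\epsilon^2)$, then (13) gives regret at least $\delta/(12\epsilon^2)$. Otherwise Pinsker's inequality gives $\zeta_2-\zeta_1\le1/2$. By (12) and (13), the two regrets then sum to at least $T\eta/4$. ∎

### D.2. Proof of Lemma 5.2

Let $x_t$ be a uniformly random basis vector, and set $m_t=0$ and $v_{t,0}=1/2$. Let $v_{t,1}$ be Bernoulli with mean $1/2+\tau_t$. Draw $\theta_\star$ uniformly from $\{\pm\gamma\}^d$, where $\gamma=\frac18\sqrt{d/T}$.

By (1), $G_\star\ge G_\star(0)\ge\mathbb E(\tau_t)_+$ for each fixed $\theta_\star$. So the regret is at least $\gamma$ times the expected number of mistakes, where a mistake is a win with $\tau_t<0$ or a loss with $\tau_t>0$.

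Flipping one coordinate of $\theta_\star$ changes the law of the history by KL divergence at most $(T/d)\cdot\frac{16}3(2\gamma)^2=1/3$. The total variation distance is thus below $1/2$. Averaged over $\theta_\star$, each round is a mistake with probability at least $1/4$. The average regret is at least $\gamma T/4=\sqrt{dT}/32$. ∎

### D.3. Proof of Proposition 2.9

Let $v_{t,1}=3/4$, and let $v_{t,0}$ be Bernoulli with mean $3/4-\tau$. Market 1 has $\tau=1/2$. Market 2 has $\tau=1/2-\epsilon$, where $\epsilon=T^{-1/3}/2$. Let $n$ count the lost rounds.

In market 1, level $1/2$ is attainable, so the regret is at least $\mathbb E_1n/2$. We are done unless $\mathbb E_1n\le\epsilon T/8$. In that case,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\tfrac{16}3\epsilon^2\cdot\epsilon T/8=1/12.$$
The inequalities of Markov and Pinsker then give $\mathbb P_2(n\le\epsilon T/2)\ge1/2$.

A bid that wins with probability $\pi$ has mean payment at least $\pi^2/2\ge\pi-1/2$. In market 2, therefore, $c_t-r_t+\mathbb I[\text{round }t\text{ is lost}]$ has conditional mean at least $\epsilon$. It follows that
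$$\sum_t(c_t-r_t)\ge\epsilon T-n-M$$
for a martingale $M$ with $\mathbb E_2|M|=O(\sqrt T)$. Since $G_\star(s)\ge s$, we conclude that $R_T^{\rm real}\ge\epsilon T/4-O(\sqrt T)$ in market 2. ∎

## E. Technical Lemmas

**Lemma E.1** (Standard Facts).

1. *(Vovk, 2001; Azoury and Warmuth, 2001.)* Let $\|x_i\|_2\le1$ and $|z_i|\le Y$. The predictions $\hat z_i=x_i^\top(I+\sum_{j\le i}x_jx_j^\top)^{-1}\sum_{j<i}z_jx_j$ satisfy, for every $\theta$,
$$\sum_{i\le n}(\hat z_i-z_i)^2\le\sum_{i\le n}(\theta^\top x_i-z_i)^2+\|\theta\|_2^2+Y^2d\log(1+n/d).$$
2. *(Massart, 1990.)* The empirical CDF of $n$ i.i.d. samples is at uniform distance more than $\nu$ from the true CDF with probability at most $2e^{-2n\nu^2}$.
3. *(Abbasi-Yadkori et al., 2011.)* With $\Sigma_t$ as in Section 3, $\sum_{t\le T}\|x_t\|_{\Sigma_t^{-1}}^2\le2d\log(1+T/d)$.
4. *(Zinkevich, 2003.)* Let $|z_i|\le1$, $p_1=0$ and $p_{i+1}=\mathrm{clip}_{[0,L]}(p_i+Lz_i/\sqrt T)$. Then $\sum_{i\le k}p_iz_i\ge L(\sum_{i\le k}z_i)_+-L\sqrt T$ for $k\le T$.
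5. If $X_t\in[0,M]$ are adapted with conditional means $\bar X_t$, then $\sum\bar X_t\le2\sum X_t+2M\log T$ with probability at least $1-1/T$. This is Markov's inequality for the supermartingale $\exp\big(\sum(\bar X_t/2-X_t)/M\big)$.
6. If a finite concave function lies below a finite convex function on $[0,\rho]$, then some affine function lies between them.
7. For $p,p'\in[1/4,3/4]$, $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\frac{16}3(p-p')^2$.

Items 1–7 are cited above as (i)–(vii).
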